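# Large Lotka-Volterra systems at logarithmic sparsity: sharp thresholds for uniqueness, alternative stable states and blow-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the phase diagram of a Lotka-Volterra (LV) system of $n$ species whose symmetric interactions $\pm\sigma/\sqrt K$ are carried by an Erdős–Rényi graph of mean degree $K\sim b\log n$. For every $\sigma<1/\sqrt2$ there are two explicit thresholds $b_1<b_2$. Above $b_2$, one equilibrium attracts every positive solution. Below $b_1$, solutions can blow up in finite time. In between lies a phase that is absent from the mean-field prediction: every solution converges, but there are at least $\exp(n^c)$ stable equilibria, created by rare species with unusually many surviving neighbors. Both thresholds tend to $2/(\log4-1)$ as $\sigma\uparrow1/\sqrt2$, so this is the exact sparsity down to which the mean-field diagram is valid. In both bounded phases, every uninvadable equilibrium has the predicted truncated Gaussian distribution and the predicted proportion of survivors. The interaction matrix is not assumed to have norm less than one.

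## 1. Introduction

Two basic questions about a model ecosystem are whether it settles, and whether the state where it settles depends on its history. We consider them for the LV equation

$$\dot u=u\odot\big(1_n+(\Sigma-I_n)u\big),\qquad u(0)\in(0,\infty)^n,\tag{1}$$

where $u$ is the vector of abundances and $\Sigma$ is a large, centered, symmetric random matrix.

When the entries of $\Sigma$ have variance $\sigma^2/n$, the mean-field computations of Bunin [Bun17] and Galla [Gal18] predict two phases. For $\sigma<1/\sqrt2$ there should be a single attracting equilibrium with truncated Gaussian abundances. For $\sigma>1/\sqrt2$ the abundances should diverge. Akjouj, Hachem, Maïda and Najim [AHMN23] proved the truncated Gaussian law for Gaussian matrices with $\sigma<1/2$, using Approximate Message Passing. Hachem [Hac23] extended this approach to non-Gaussian matrices with a sparse variance profile. Both works assume that $\|\Sigma\|<1$, which makes the problem convex and uniqueness automatic.

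As observed in [Hac23], this spectral condition allows degrees of order $\log n$, and in general no smaller ones. Our starting point is to ask what happens to the ecosystem at this critical sparsity. The linear version of the question was settled by Tikhomirov and Youssef [TY21] and by Alt, Ducatez and Knowles [ADK21]: vertices of large degree create outlying eigenvalues exactly when the mean degree falls below $\log n/(\log4-1)$. But the spectrum of $\Sigma$ does not decide the fate of (1). The dynamics removes a positive fraction of the species, and the surviving set depends on the whole matrix.

Sparse LV systems have been studied by physical methods, at bounded degree in [MTB22, TAA+25, TDM25] and at large heterogeneous degree in [PGB25]. The bounded-degree studies find multistability under sufficiently strong competition. Feasibility under vanishing interaction strength is treated rigorously in [AN21]. To our knowledge, the thresholds below have not been predicted before.

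We solve the problem for randomly signed Erdős–Rényi graphs, on the whole range $\sigma<1/\sqrt2$. There are three phases instead of two. Each boundary is the threshold for linear stability of a *uniformly random* subcommunity. For blow-up, this subcommunity contains half of the species. For uniqueness, it contains the same proportion of species as the surviving community. We also prove that the proportion of survivors converges, a point left open in [Hac23] even in the convex regime.

The results are stated in Section 2. Section 3 outlines the proof and locates the blow-up threshold. Section 4 describes all approximate equilibria, and Section 5 completes the proofs.

## 2. LV systems at logarithmic sparsity: problem statement and results

**Assumption 1.** The sequence $K=K_n$ satisfies $K/\log n\to b\in(0,\infty]$ and $K=n^{o(1)}$. The $n\times n$ matrix $X$ is symmetric with zero diagonal. Its entries above the diagonal are independent, take each of the values $\pm1$ with probability $K/(2n)$, and vanish otherwise. We set $W=X/\sqrt K$ and $\Sigma=\sigma W$.

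An equilibrium is *saturated*, or uninvadable, if no absent species has a positive growth rate. Equivalently, $u=(1_n+\Sigma u)_+$.

Let $g\sim\mathcal N(0,1)$ have distribution function $\Phi$, and let $f(\rho)=\mathbb E(g+\rho)_+^2$. For $\rho>0$ we have $f(\rho)-\Phi(\rho)=\rho\,\mathbb E(g+\rho)_+>0$. Hence $\sqrt f+\Phi/\sqrt f$ has a positive derivative, and it increases from $\sqrt2$ to $\infty$. For $0<\sigma<1/\sqrt2$, define $\rho>0$ by

$$\sqrt{f(\rho)}+\Phi(\rho)/\sqrt{f(\rho)}=1/\sigma,\tag{2}$$

and put

$$\phi=\Phi(\rho),\quad p=\rho^{-2},\quad \zeta=\phi/f(\rho),\quad m=1+\zeta,\quad y=1-1/m,\quad Z=1+\sqrt p\,g.$$

These parameters are smooth in $\sigma$ and satisfy

$$p=\sigma^2m^2\,\mathbb EZ_+^2,\qquad \zeta=\sigma^2m^2\phi<1,\qquad y=\sigma^2m\phi<\tfrac12<\phi.\tag{3}$$

The first two identities are the fixed-point equations of [Bun17, AHMN23, Hac23].

For $0<s<1/(4\sigma^2)$, let $\alpha(s)>2$ solve $\sigma^2s\alpha^2=\alpha-1$. In particular $\alpha(\phi)=1/y$. With $h(\alpha)=\alpha\log\alpha-\alpha+1$, define

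$$b_\sigma(s)=\frac1{s\,h(\alpha(s))},\qquad b_1(\sigma)=b_\sigma(1/2),\qquad b_2(\sigma)=b_\sigma(\phi).$$

The quantity $\sigma^2/b_\sigma(s)=(1-1/\alpha)\,h(\alpha)/\alpha$ increases with $\alpha$, and $\alpha(s)$ decreases with $s$. Thus $b_1<b_2$.

Both thresholds increase strictly with $\sigma$. For $b_2$, this is because $\phi$ and $1/y=1+\mathbb E[(g+\rho)^2\mid g+\rho>0]$ increase with $\rho$. Both tend to $0$ as $\sigma\to0$, and both tend to

$$b_\star=\frac2{\log4-1}\approx5.18$$

as $\sigma\to1/\sqrt2$. We write w.h.p. for "with probability tending to one".

**Theorem 1.** Let Assumption 1 hold, and let $0<\sigma<1/\sqrt2$.

1. If $b>b_2(\sigma)$, then w.h.p. (1) has exactly one saturated equilibrium. It is Lyapunov stable and attracts every solution.
2. If $b_1(\sigma)<b<b_2(\sigma)$, there is $c>0$ such that w.h.p. every solution converges to a saturated equilibrium, and at least $\exp(n^c)$ saturated equilibria are Lyapunov stable.
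3. If $b<b_1(\sigma)$, then w.h.p. there is a non-empty open cone of initial conditions whose solutions blow up in finite time.

The conclusion of part 3 also holds for every $b$ when $\sigma>1/\sqrt2$.

Let $\mu^u$ be the empirical distribution of the entries of $u$, and let $\boldsymbol d_2$ be the quadratic Wasserstein distance.

**Theorem 2.** Let Assumption 1 hold, with $0<\sigma<1/\sqrt2$ and $b>b_1(\sigma)$. Let $\mathcal E$ be the set of saturated equilibria. Then, in probability,

$$\sup_{u\in\mathcal E}\boldsymbol d_2\big(\mu^u,\mathscr L(mZ_+)\big)\to0,\qquad \sup_{u\in\mathcal E}\Big|\frac{|\{i:u_i>0\}|}n-\phi\Big|\to0.$$

Moreover, for some $c>0$, the Euclidean diameter of $\mathcal E$ is at most $n^{1/2-c}$ w.h.p.

**Corollary 3.** If $b\ge b_\star$, the system passes directly from global stability to blow-up at $\sigma=1/\sqrt2$. If $b<b_\star$, these two phases are separated by a non-empty interval of values of $\sigma$ with alternative stable states.

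**Remark 1.** For $\sigma<1/2$, the threshold for $\|\Sigma\|<1$ is $b_\sigma(1)>b_2$, by [TY21]. For $\sigma>1/2$ that condition fails for every $b$. As an example, $\sigma=0.6$ gives $\phi\approx0.67$, $b_1\approx0.69$ and $b_2\approx2.03$. By Theorem 2, the transition at $b_2$ is invisible in the distribution of abundances.

**Remark 2.** For $\sigma$ outside a countable set, no principal minor of $I-\Sigma$ vanishes. There are then finitely many equilibria, and the stable ones in Theorem 1 are asymptotically stable. We do not determine the best exponent $c$ in part 2, nor the behavior on the critical curves.

## 3. Proof outline and preliminaries

### 3.1 Outline

A species of abundance $t$ shifts the growth rate of each neighbor by $\pm\sigma t/\sqrt K$. A surviving neighbor responds with susceptibility $m$. With $N$ surviving neighbors, the species therefore receives the feedback $\sigma^2mNt/K$. This exceeds its self-regulation when $N>\phi K/y$, an event of probability $n^{-b/b_2+o(1)}$. Such a species may be unable to invade when rare, and yet persist when abundant.

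The main work is to show that nothing else destroys uniqueness. We split the difference of two approximate equilibria into a delocalized part and a part with small support. The first is controlled by comparison with a Gaussian matrix. On the second, $W$ acts as a forest, along which we prove a contraction. This gives a criterion for uniqueness in terms of the neighborhoods of one equilibrium. We verify the criterion by continuation in $\sigma$.

### 3.2 Conventions

Operations on vectors are elementwise. We write $\|v\|_n=\|v\|/\sqrt n$, $\langle v,w\rangle_n=\langle v,w\rangle/n$ and $v_B=v1_B$. For a matrix, $M_B$ is a principal submatrix. Joint empirical laws are written $\mu^{v,w,\dots}$, and $i\sim j$ means $X_{ij}\ne0$. The constants $c,C>0$ may change from line to line.

A statement about sequences holds *for typical $X$* if there are events $\Omega_n$, of probability tending to one, such that it holds along every subsequence and for every choice of $X^{(n)}\in\Omega_n$. Countably many such statements can be combined by a diagonal argument. By considering worst cases, their $o(1)$ terms are uniform on $\Omega_n$.

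Consider a sequence of vectors $v$ with $\|v\|_n$ bounded. It is *flat* if $\lim_{L\to\infty}\limsup_n\|v1_{|v|>L}\|_n=0$. It is *thin* if its support has size $o(n)$. Along a subsequence where $\mu^v$ converges, $v1_{|v|\le L_n}$ is flat and $v1_{|v|>L_n}$ is thin, provided $L_n\to\infty$ slowly enough.

We use the following union bound repeatedly.

**(U)** There are $e^{o_\eta(1)n}$ triples $(B,s,s')$ with $|B|\le\eta n$ and with $s,s'$ integer vectors supported on $B$ such that $\|s\|_n,\|s'\|_n\le C$. Here $o_\eta(1)\to0$ as $\eta\to0$. So if each triple is assigned an event of probability at most $e^{-cn}$, then for typical $X$ these events eventually fail along every thin sequence.

We also use the elementary inequality

$$\Phi(a+t)+\Phi(a-t)\le2\Phi(a)\qquad(a\ge0,\ t\in\mathbb R).\tag{4}$$

Let $X^\pm$ be the adjacency matrices of the positive and negative edges. The next lemma is proven in Appendix A.

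**Lemma 4.** There is $C$ such that, for fixed $\varepsilon>0$ and $D$, the following hold w.h.p.

(a) All degrees are at most $CK$, and $\|X^\pm-\frac K{2n}11^\top\|\le C\sqrt K$. At most $n^{1-c(\varepsilon)}$ vertices have a positive or negative degree outside $[(\frac12-\varepsilon)K,(\frac12+\varepsilon)K]$.

(b) Every ball of radius $D$ contains at most one cycle.

(c) If $|U|\le e^{-2}\varepsilon n/K$, at most $\varepsilon K|U|$ vertices outside $U$ have two or more neighbors in $U$.

(d) For real $1\le k\le k'\le n$ and sets with $|U|\le k$, $|U'|\le k'$, the number $N$ of edges between $U$ and $U'$ satisfies $N\log\frac{nN}{eKkk'}\le5k'\log\frac{en}{k'}$.

By (a), $\|W\|$ is bounded. Also by (a), for every $S\subset[n]$,

$$\Big|(X^\pm1_S)_i-\frac{K|S|}{2n}\Big|\le\varepsilon K\quad\text{for all but } \frac{Cn}{\varepsilon^2K}\text{ vertices }i.\tag{5}$$

By (b), the breadth-first tree of a ball misses at most one edge. After discarding at most two branches at the root, no remaining vertex is incident to that edge.

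### 3.3 The blow-up threshold

Let $\lambda_+(M)=\max\{\langle v,Mv\rangle: v\ge0,\ \|v\|=1\}$.

**Proposition 5.** If $\sigma<1/\sqrt2$ and $b>b_1$, then $\lambda_+(\Sigma)\le1-c$ w.h.p. If $\sigma<1/\sqrt2$ and $b<b_1$, or if $\sigma>1/\sqrt2$, then $\lambda_+(\Sigma)>1$ w.h.p.

*Proof.* Put $\mathsf J(a)=a/\sqrt{a-1}$ for $a\ge2$, and $\mathsf J(a)=2$ for $a<2$.

*Upper bound.* We use a sign-counting argument of the kind applied to LV systems in [SCG+18]. Let $M$ be $W$ plus an arbitrarily small independent GOE matrix. Its law has a density and is invariant under conjugation by diagonal sign matrices.

A maximizer $v$ with support $S$ locally maximizes the Rayleigh quotient of $M_S$, so it is a top eigenvector of $M_S$. Moreover $(Mv)_i\le0$ off $S$. For fixed $S$, almost surely the top eigenvalue of $M_S$ is simple, and the numbers $v_i$ ($i\in S$) and $(Mv)_i$ ($i\notin S$) are non-zero. Exactly two of the $2^n$ conjugations produce the required signs. Summing over $S$ gives

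$$\mathbb P[\lambda_+(M)>t]\le2\,\mathbb P[\lambda_{\max}(M_{\mathsf S})>t],$$

where $\mathsf S$ is an independent uniform subset of $[n]$.

By [TY21, Theorem A], a randomly signed Erdős–Rényi matrix with mean degree $d\to\infty$ and maximal degree $\Delta$ has norm $(1+o(1))\sqrt d\,\mathsf J(\Delta/d)$ in probability. For $X_{\mathsf S}$ we have $d\sim K/2$. Since $b>b_1$, we can choose $a\in(2,\alpha(1/2))$ with $bh(a)>2$. Chernoff's bound gives $\Delta\le ad$ w.h.p. The claim follows from $\sigma\mathsf J(\alpha(1/2))=\sqrt2$.

*Lower bound.* If $b<b_1$, take $a>\alpha(1/2)$ with $bh(a)<2$. If $\sigma>1/\sqrt2$, take $a=1/2$. In both cases $\sigma\mathsf J(a)>\sqrt2$.

Fix a set $B$ of $\lfloor n/K\rfloor$ vertices. Let $T_0=B^c$, and let $T_{l+1}$ consist of the vertices of $T_l$ with at least $(1-\varepsilon)K/2+2$ positive edges to $T_l$. By (5), $|T_D^c|=o(n)$ for fixed $D$. Given $X_{B^c}$, the numbers of positive edges from the vertices of $B$ to $T_D$ are independent binomials of mean $(1/2+o(1))K$. W.h.p. one of them exceeds $aK/2+3$.

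Discarding two branches, we obtain an induced tree of depth $D$ with positive edges. After pruning, its root has $\lceil aK/2\rceil$ children and its other internal vertices have $\lceil(1-\varepsilon)K/2\rceil$. On vectors that are constant on generations, $\sqrt2W$ acts as a Jacobi matrix with off-diagonal entries at least $\sqrt a,\sqrt{1-\varepsilon},\sqrt{1-\varepsilon},\dots$ Its top eigenvector is non-negative. Its top eigenvalue approaches $\mathsf J(a)$ as $D\to\infty$ and $\varepsilon\to0$. ∎

Define $\mathcal H(u)=\sum_iu_i-\frac12\langle u,(I-\Sigma)u\rangle$ on $\mathbb R_+^n$.

**Lemma 6.** If $\lambda_+(\Sigma)<1$, every solution of (1) converges to a saturated equilibrium. In this case $\mathcal H$ attains its maximum, and its local maximizers are Lyapunov stable saturated equilibria. If $\lambda_+(\Sigma)>1$, the solutions starting in a non-empty open cone blow up in finite time.

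*Proof.* Let $N=\sum u_i$, $\pi=u/N$ and $Q=\langle\pi,(\Sigma-I)\pi\rangle$. Then

$$\dot N=N+QN^2,\qquad \dot Q=2N\sum_i\pi_i\big(((\Sigma-I)\pi)_i-Q\big)^2\ge0.$$

So $Q(0)>0$ forces blow-up. If $\lambda_+(\Sigma)<1$, then $Q$ is bounded above by a negative constant. Solutions are then bounded, and $\mathcal H\to-\infty$ at infinity.

In the variables $u=w^2/4$, (1) is the gradient flow of the polynomial $\mathcal H(w^2/4)$. Bounded trajectories of an analytic gradient flow converge [Łoj84], and its local maximizers are Lyapunov stable [AK06]. Local maximizers are saturated by the first-order conditions. A limit is saturated because a species with a positive limiting growth rate would grow exponentially. ∎

This proves part 3 of Theorem 1, its last sentence, and the convergence claims in parts 1 and 2.

From now on, $\sigma_0<1/\sqrt2$ denotes the value in the theorems, and $b>b_1(\sigma_0)$. The parameter $\sigma$ varies in $[0,\sigma_0]$. For typical $X$,

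$$\langle v,(I-\Sigma)v\rangle\ge c\|v\|^2\qquad(v\ge0,\ \sigma\le\sigma_0).\tag{6}$$

## 4. Approximate equilibria

### 4.1 A Gaussian model

Let $G$ be a GOE matrix with $\mathbb EG_{ij}^2=(1+\delta_{ij})/n$. Let $\nu$ be the law of a square-integrable vector $(A,A',U,V,H,H')$. We call $\nu$ *attainable* if, along a subsequence, there are deterministic $a,a'\in\mathbb R^n$ and $\varepsilon_n\to0$ such that

$$\mathcal A_n=\big[\exists u,v:\ \boldsymbol d_2(\mu^{a,a',u,v,Gu,Gv},\nu)\le\varepsilon_n\big]$$

has probability $e^{-o(n)}$.

**Proposition 7.** Let $\nu$ be attainable, with $(A,A')$ symmetric, and let $0<\sigma\le\sigma_0$. Let $R$ be either $1$ or $1+\sigma A$, and suppose that $U=(R+\sigma H)_+$. Put $\phi'=\mathbb P[U>0]$ and $p'=\sigma^2\mathbb EU^2$.

(a) We have $p'>0$. There are $m'>0$, determined by the law of $(R,U)$, and a standard Gaussian $g$ independent of $(A,A')$, such that
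$$\sigma H=\sqrt{p'}g+(1-1/m')U,\qquad U=m'(R+\sqrt{p'}g)_+,\qquad 1/m'+\sigma^2m'\phi'=1.$$
If $R=1$, then $(p',m')=(p,m)$.

(b) If $R=1$ and $V=(1+\sigma H')_+$, then $V=U$.

(c) If $R=1$ and $V=\sigma1_{U>0}(A+H')$, then $\sigma\mathbb EA'V=y\,\mathbb EAA'$. If moreover $A=0$, then $V=0$.

Part (a) is a first-moment argument in the spirit of the Kac–Rice computations of [RRB+23]. As in [HS23], it has to cover approximate solutions. The comparison and overlap arguments follow ideas of [MR16].

*Proof.* Exponentially unlikely events can be removed from $\mathcal A_n$, so we assume $\|G\|\le3$ there. Let $q=\mathbb EU^2$. If $q=0$, then $H=0$ and $R\le0$, contradicting $\mathbb ER=1$. So $q>0$.

*Step 1: a comparison inequality.* Let $(\mathbf U,\mathbf H)$ be $(U,H)$ or $((U,V),(H,H'))$, and assume that $Q=\mathbb E\mathbf U\mathbf U^\top$ is invertible. We claim that some coupling of $\mathbf U$ with $\Gamma\sim\mathcal N(0,Q)$ satisfies

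$$\mathbb E\langle\mathbf U,\mathbf H\rangle\le2\,\mathbb E\langle\mathbf U,\Gamma\rangle.\tag{7}$$

Consider the arrays $\mathbf u$ with $\mathbf u^\top\mathbf u=nQ$ whose empirical law is within a suitable $o(1)$ of $\mathscr L(\mathbf U)$. On $\mathcal A_n$, the supremum of $\operatorname{tr}\mathbf u^\top G\mathbf u$ over these arrays is at least $n\mathbb E\langle\mathbf U,\mathbf H\rangle-o(n)$. By Gaussian concentration, so is its expectation.

Compare this process with $2\operatorname{tr}\boldsymbol\gamma^\top\mathbf u$, where $\boldsymbol\gamma$ has independent $\mathcal N(0,Q)$ rows. The increment variance of the latter exceeds that of the former by $4n\|Q-\mathbf u^\top\mathbf v/n\|_F^2$. The Sudakov–Fernique inequality gives (7).

For $\mathbf U=U\ge0$, (7) yields $\mathbb EUH\le\sqrt2q$. Hence $\mathbb ERU=q-\sigma\mathbb EUH>0$. Put $s=\sigma\sqrt{\phi'}$, and define $t>s$ by

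$$t-s^2/t=\mathbb E[RU]/q.$$

*Step 2: an upper bound on a volume.* Let $r$ be $1$ or $1+\sigma a$, according to $R$. Write $\mathsf X=R+\sigma H$ and $F(x)=x-r-\sigma Gx_+$. Choose $\tau=\tau_n\to0$ with $\varepsilon_n=o(\tau)$. Let $\mathcal B$ be the set of $x$ with $\boldsymbol d_2(\mu^{a,a',x},\mathscr L(A,A',\mathsf X))\le\sqrt\tau$, and set

$$\mathcal V=\frac{\operatorname{vol}\{x\in\mathcal B:\|F(x)\|_n\le\tau\}}{\operatorname{vol}\{x:\|x\|_n\le\tau\}}.$$

The vector $\sigma Gx_+$ has covariance $\sigma^2(\|x_+\|_n^2I+x_+x_+^\top/n)$. For $x\in\mathcal B$, its density at any point within $\tau\sqrt n$ of $x-r$ is

$$(2\pi p')^{-n/2}\exp\Big(-\frac{\|x-r\|^2}{2p'}+\frac{n(q-\mathbb ERU)^2}{4p'q}+o(n)\Big).$$

Substitute $z=x-(1-t)x_+$, and write $\Delta(t)=1-t-s^2/t$. Expanding the square turns the exponent into

$$-\frac{\|z-r\|^2}{2p'}+n\phi'\,\frac{\Delta(t)^2-2(1-t)^2}{4s^2}+o(n).$$

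Also $dx=t^{-|\{x>0\}|}dz$. Let $\Pi_n$ be the probability that $z\sim\mathcal N(r,p'I)$ corresponds to a point of $\mathcal B$. Then $\mathbb E\mathcal V\le C^n\Pi_n$.

On $\mathcal A_n$, the point $x^0=r+\sigma Gu$ has $\|F(x^0)\|_n=o(\tau)$. Since $F$ is Lipschitz, $\mathcal V\ge C^{-n}$ there, and so $\Pi_n\ge C^{-n}$. An atom of $\mathsf X$ at $0$ would make $\Pi_n$ superexponentially small, so there is none. Hence $|\{x>0\}|=\phi'n+o(n)$ on $\mathcal B$, and

$$\mathbb E\mathcal V\le e^{n\phi'\chi(t)+o(n)}\Pi_n,\qquad \chi(t)=-\log t+\frac{\Delta(t)^2-2(1-t)^2}{4s^2}.\tag{8}$$

*Step 3: a lower bound.* Let $\Omega(s)=\int\log|1-s\lambda|\,d\mu_{\rm sc}(\lambda)$, where $\mu_{\rm sc}$ is the semicircle law on $[-2,2]$. We claim that

$$\mathbb E\mathcal V\ge e^{-n\phi'\Omega(s)-o(n)}.\tag{9}$$

Work on $\mathcal A_n$, let $S=\{x^0>0\}$, and fix $\eta>0$. The matrix $J=I-\sigma G\operatorname{diag}(1_S)$ is block triangular, with diagonal blocks $I-\sigma G_S$ and $I$. Define $\tilde J$ by replacing the eigenvalues of the first block that lie in $(-\eta,\eta)$ with $\eta$. Then $\|\tilde J^{-1}\|\le C/\eta$ and $\|J\tilde J^{-1}\|\le1$.

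Let $e$ be uniform on $\{\|e\|_n\le(1-\eta)\tau\}$, and put $w=\tilde J^{-1}e$. We have $\mathbb E_ew_i^4=O(\tau^4)$ and

$$|(x^0+w)_+-x^0_+-w_S|\le|w|1_{|x^0|\le|w|}.$$

As $\mathsf X$ has no atom at $0$, the right side has expected squared $\|\cdot\|_n$-norm $o(\tau^2)$. So for at least half of the values of $e$, the point $x^0+w$ is counted in $\mathcal V$. Therefore $\mathcal V\ge\frac12(1-\eta)^n/|\det\tilde J|$.

Lipschitz spectral statistics of $G_S$ concentrate at speed $n^2$. This allows a union bound over $S$, and gives

$$\log|\det\tilde J|\le n\phi'\int\log(|1-s\lambda|\vee\eta)\,d\mu_{\rm sc}+o(n).$$

Letting $\eta\to0$ proves (9).

*Step 4: proof of (a).* One computes $\chi'(t)=\Delta(t)(1+s^2/t^2)/(2s^2)$, and $\Delta$ decreases on $[s,\infty)$. So $\chi$ has a unique maximizer on that interval. It is $s$ if $s\ge1/2$, and it is the root $t_+>s$ of $\Delta$ otherwise. The classical formulas for these two cases,

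$$\Omega(s)=\log s+\frac1{4s^2}-\frac12\qquad\text{and}\qquad\Omega(s)=\log t_++\frac{(1-t_+)^2}{2s^2},$$

show that the maximum equals $-\Omega(s)$.

Since $t>s$, (8) and (9) force $\Delta(t)=0$ and $\Pi_n=e^{-o(n)}$. By Hoeffding's inequality, the latter means that $(A,A',\mathsf X-(1-t)U)$ has the law of $(A,A',R+\sqrt{p'}g)$ with $g$ independent. This is (a), with $m'=1/t$. If $R=1$, the identities in (a) reduce to (2) for $p'^{-1/2}$.

*Step 5: proof of (b).* Part (a) applies to both $U$ and $V$, and gives $\sigma\mathbb EUH=\sigma\mathbb EVH'=2yq$. Suppose that $\varrho=\mathbb E[UV]/q<1$. By (7), some coupling with standard Gaussians $g,g'$ of correlation $\varrho$ satisfies $\mathbb EUg+\mathbb EVg'\ge2y\sqrt q/\sigma$.

Each term is at most $m\sqrt p\,\phi=y\sqrt q/\sigma$, with equality only for the monotone coupling. So $U=m(1+\sqrt pg)_+$ and $V=m(1+\sqrt pg')_+$. The derivative of the expectation of this product with respect to the correlation is at most $m^2p\phi=\zeta q$. Hence $q(1-\varrho)\le\zeta q(1-\varrho)$, contradicting $\zeta<1$.

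*Step 6: proof of (c).* Take a point $x=x^0+w$ from Step 3, and now write $S=\{x>0\}$ and $u=x_+$. The vector $\tilde v=v_S$ satisfies, with deterministic error bounds,

$$\|(I-\sigma G_S)\tilde v-\sigma a_S\|_n=o(1),\quad\langle a',\tilde v\rangle_n=\mathbb EA'V+o(1),\quad\|\tilde v\|_n^2=\mathbb EV^2+o(1).\tag{10}$$

So (9) remains true if $\mathcal V$ counts only the points that admit such a $\tilde v\in\mathbb R^S$.

Fix $x\in\mathcal B$, and condition on a value of $Gu$ with $\|F(x)\|_n\le\tau$. Let $P$ be the projection on $\mathbb R^S\cap u^\perp$. The compression $G'$ of $G$ to this space is a GOE matrix independent of $Gu$. We have $s^2=y(1-y)<1/4$ and $\int(1-s\lambda)^{-1}d\mu_{\rm sc}=m$. Fix $\varepsilon>0$. By rotation invariance and concentration, with conditional probability $1-e^{-cn}$ the matrix $\mathcal G=(I-\sigma G')^{-1}$ is bounded and

$$|\langle e,\mathcal Ge'\rangle_n-m\langle e,e'\rangle_n|\le\varepsilon\qquad\text{for }e,e'\in\{P1,Pa,Pa'\}.$$

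On this event, let $\tilde v=\lambda u+P\tilde v$ satisfy (10). Up to $o(1)$ in $\|\cdot\|_n$, we have $(I-\sigma G_S)u=1_S$. Projecting the equation in (10), and then testing it against $u$, gives

$$P\tilde v=\mathcal G(\sigma Pa-\lambda P1)+o(1),\qquad\langle1,\tilde v\rangle_n=\sigma\langle u,a\rangle_n+o(1).$$

By (a), both $a$ and $a'$ are asymptotically orthogonal to $u$ and to $1_S$. It follows that $\lambda(\mathbb EU-m\|P1\|_n^2)=O(\varepsilon)$. Since $\mathbb EU>m\phi\ge m\|P1\|_n^2-o(1)$, we get $\lambda=O(\varepsilon)$. Thus

$$\langle a',\tilde v\rangle_n=\sigma m\phi\,\mathbb EAA'+O(\varepsilon),\qquad\|\tilde v\|_n\le C\|a\|_n+O(\varepsilon).$$

If (c) failed, then for small $\varepsilon$ no such $\tilde v$ would exist on this event. The bound (8) for the restricted volume would gain a factor $e^{-cn}$, contradicting (9). ∎

### 4.2 From the Gaussian model to the sparse matrix

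We use Lindeberg's method [Cha06]. See [DMS17] for related comparisons between sparse graphs and Gaussian models.

**Lemma 8.** The following holds for typical $X$. Let $s,s'$ be thin and $u,v$ flat. Suppose that $\mu^{Ws,Ws',u,v,Wu,Wv}$ converges weakly to $\nu=\mathscr L(A,A',U,V,H,H')$. Then $\nu$ is attainable and $(A,A')$ is symmetric. Moreover $\langle s',Wu\rangle_n\to\mathbb EA'U$, $\langle s',Wv\rangle_n\to\mathbb EA'V$, and

$$|\mathbb EA'\varphi(A)|\le\liminf_n\langle|s|,|s'|\rangle_n\quad\text{for every 1-Lipschitz }\varphi.\tag{11}$$

*Proof.* The two limits follow from flatness. Rounding changes $s,s'$ by $o(1)$ in $\|\cdot\|_n$. So we take them integer-valued and supported on a set $B$ of size $o(n)$.

For fixed $(B,s,s')$, the rows of $\mathbf a=(Ws,Ws')$ indexed by $B^c$ are i.i.d., symmetric, and independent of $W_{B^c}$. By Hoeffding's inequality and (U), their common law has the same weak limit as their empirical law. For $j\notin B$ we have $|\mathbb EW_{ji}\varphi((Ws)_j)|\le|s_i|/n$. Summing against $s_i'$ and passing to the limit gives (11), first for bounded $\varphi$ and then in general.

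Let $\nu_0$ be non-attainable. There are then $\varepsilon,c>0$ such that the event $\mathcal A_n$ with radius $\varepsilon$ has probability at most $e^{-cn}$, for all large $n$ and all $a,a'$. By separability, it suffices to exclude $\boldsymbol d_2(\nu,\nu_0)<\varepsilon/20$ for one such $\nu_0$.

Fix a small $\eta>0$ and an integer $L$, and condition on $\mathbf a$. Let $\mathcal X$ consist of the triples $(I,\mathbf u,\mathbf h)$ such that

- $I\subset B^c$ and $|I|\ge(1-\eta)n$;
- $\mathbf u\in[-L,L]^{I\times2}$ and $\mathbf h\in\mathbb R^{I\times2}$;
- the empirical law of $(\mathbf a,\mathbf u,\mathbf h)$ over $I$ is within $\varepsilon/10$ of $\nu_0$.

When $\mathcal X\neq\emptyset$, put $\Psi(M)=\min_{\mathcal X}n^{-1}\|M_I\mathbf u-\mathbf h\|_1$, with the entrywise $\ell^1$ norm.

Suppose $\Psi(G)\le\eta^2$ and $\|G\|\le3$. Delete the at most $\eta n$ rows whose residual exceeds $\eta$, obtaining $I'$. The deleted part of $\mathbf u$ has norm at most $(\varepsilon/10+o_\eta(1))\sqrt n$. So the rescaled matrix $G_{I'}$ realizes $\nu_0$ to within $4\varepsilon/10+o_\eta(1)<\varepsilon$. A union bound over $I'$ shows that this is exponentially unlikely, for $\eta$ small depending only on $\nu_0$. Hence $\mathbb E\Psi(G)\ge\eta^2/2$.

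Replace $\mathcal X$ by a net of size $e^{O(n)}$. The resulting $\tilde\Psi\ge\Psi$ satisfies $\tilde\Psi(W)\le\Psi(W)+\eta^2/10$ when $\|W\|\le C$. Now $n\tilde\Psi$ is a min-max of $e^{O(n)}$ affine functions of $M$ with bounded coefficients. Log-sum-exp smoothing at parameter $\beta$ changes it by $O(n/\beta)$, and gives entrywise third derivatives bounded by $C(L,\beta)$.

The off-diagonal entries of $W$ and $G$ have the same first two moments, and $\sum\mathbb E|W_{ij}|^3\le n/\sqrt K$. The diagonal of $G$ contributes $O(\sqrt n)$. Replacing the entries one at a time gives $\mathbb E\tilde\Psi(W)=\mathbb E\tilde\Psi(G)+o(1)$.

The edge-exposure martingale of $n\tilde\Psi(W)$ has increments $O(K^{-1/2})$ and conditional variances $O(1/n)$. Bernstein's inequality gives $\mathbb P[\tilde\Psi(W)\le\eta^2/4]\le e^{-c'n}$. By (U), for typical $X$ and each $L$, eventually either $\mathcal X=\emptyset$ or $\Psi(W)>0$.

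Finally, suppose $\boldsymbol d_2(\nu,\nu_0)<\varepsilon/20$. Keeping the rows outside $B$ that are bounded by a slowly growing level gives sets $I$, with $|I^c|=o(n)$, over which the empirical law converges to $\nu$ in $\boldsymbol d_2$. Let $\mathbf u$ be $(u,v)$ restricted to $I$ and truncated at a large fixed $L$. By flatness, $(I,\mathbf u,W_I\mathbf u)\in\mathcal X$ for large $n$. Then $\Psi(W)=0$, a contradiction. ∎

### 4.3 Thin vectors and forests

Let $\lambda$ be a sequence of vectors with $\|\lambda\|_n$ bounded and support $B$. Suppose its non-zero entries are powers of $2$ and tend uniformly to infinity. Given $R\ge1$, call an edge $ij$ inside $B$ *steep*, with *lower end* $j$, if $\lambda_i\ge\lambda_j\sqrt K/R$. Let $W^0$ be the restriction of $W$ to the edges inside $B$ that are not steep.

**Lemma 9.** For typical $X$ and fixed $R$:

(a) the set $B_2$ of vertices that are the lower end of at least two steep edges satisfies $\|\lambda_{B_2}\|_n\to0$;

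(b) $\sup_{|v|,|v'|\le\lambda}|\langle v',W^0v\rangle_n|\le CR^{-1/2}+o(1)$.

The proof is in Appendix A.

We now introduce the local quantities that control uniqueness. For weights $\omega\in[0,1]^n$, let

$$F^\omega_\sigma(x)=x-1-\sigma W(\omega x_+),\qquad u=\omega x_+,\qquad z=x-yx_+.$$

We drop $\omega$ when $\omega=1$. The zeros of $F_\sigma$ correspond to the saturated equilibria, and setting $\omega_i=0$ removes species $i$. By (6), $F^\omega_\sigma$ always has a zero: maximize $\mathcal H$ with $u_i^2$ replaced by $u_i^2/\omega_i$, and put $x=1+\Sigma u$. Note that $x_+=mz_+$.

Define the *response* and the *load* of a vertex by

$$\psi_j(\xi)=m\big[(z_j+\xi)_+-(z_j)_+\big],\qquad \ell_i(z)=\sup_{t\in\mathbb R}\frac1K\big|\{j\sim i:\ z_j+tX_{ij}>0\}\big|.$$

A vertex $i$ is *$\varepsilon$-regular* if $\omega_i=1$ and, for both signs and all $t$,

$$\Big|\frac1K|\{j:X_{ij}=\pm1,\ z_j>t\}|-\frac12\mathbb P[Z>t]\Big|\le\varepsilon.$$

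By (4), such a vertex has $\ell_i\le\phi+2\varepsilon$. We call $x$ *$(\gamma,\varepsilon)$-good* if every vertex $i$ has at most $\varepsilon K$ neighbors that are not $\varepsilon$-regular, and satisfies $\sigma^2m\,\omega_i\ell_i(z)\le1-\gamma$.

**Lemma 10.** The following holds for typical $X$. Let $\sigma=\sigma_n$ converge in $(0,\sigma_0]$. Let $\theta=\theta_n>0$, and let $\delta$ have support $B$, with $\|\delta\|_n=O(\theta)$ and $\min_B|\delta|/\theta\to\infty$. Put $d=\omega[(x+\delta)_+-x_+]$. Assume one of the following.

(A) $x=0$, $\omega=1$, and every vertex of $B$ has $(1/2+o(1))K$ edges of each sign. In this case $y$ denotes any constant with $1/2\le y<1-\lim\sigma/\sqrt2$, and $m=1/(1-y)$.

(B) $y,m$ are as in (3), and $x$ is $(\gamma,\varepsilon_n)$-good, with $\gamma>0$ fixed and $\varepsilon_n\to0$.

Suppose that $w/\theta$ is flat, that $\|(\delta-\Sigma d-\Sigma w)_B\|_n=o(\theta)$, and that

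$$\langle v,\Sigma w\rangle_n\le y\langle|v|,|d|\rangle_n+o(\theta^2)\quad\text{for every sequence with }|v|\le|\delta|.\tag{12}$$

Then $\|d\|_n=o(\theta)$.

*Proof.* In case (A), call every vertex of $B$ regular and put $\bar\phi=1/2$. In case (B), regular means $\varepsilon_n$-regular, and $\bar\phi=\phi$. In both cases regular vertices have $\ell_j\le\bar\phi+o(1)$, and

$$\sigma^2m\bar\phi\le y,\qquad\lim\sigma^2m^2\bar\phi<\bar\zeta$$

for a constant $\bar\zeta<1$.

*The forest.* Let $\lambda$ be $|\delta|/\theta$, rounded up to powers of $2$ on $B$. Let $R\to\infty$ so slowly that both quantities in Lemma 9 tend to zero, and that $R\le\log K$, $R^2\varepsilon_n\to0$ and $R^2<\min_B\lambda$.

Remove from $B$ the set $B_2$ and all irregular lower ends of steep edges. The latter contribute at most $\varepsilon_nR^2\|\lambda\|^2$ to $\|\lambda\|^2$. So the remaining set $B'$ satisfies $\|\delta_{B\setminus B'}\|_n=o(\theta)$. The steep edges inside $B'$ form a forest in which lower ends are children. Every irregular vertex is a root. Let $\xi_j=\Sigma_{ji}d_i$ if $j$ has parent $i$, and $\xi_j=0$ if $j$ is a root.

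Call a vector $e\ge0$ *small* if $\|e\wedge|\delta|\|_n=o(\theta)$. Sums and bounded multiples of small vectors are small. Apply Lemma 9(b) with the test vector $\operatorname{sgn}(W^0d_{B'})\,(|W^0d_{B'}|\wedge|\delta|)$. This shows that $|W^0d_{B'}|$ is small. In the same way, (12) shows that $(|\Sigma w|-y|d|)_+$ is small.

A vertex with children has $\lambda_j\ge R\sqrt K$. On these vertices $|\Sigma w|$ itself is small. Indeed, the entries with $|w_k|\le\theta\sqrt R$ contribute at most $C\theta\sqrt{RK}=o(|\delta_j|)$, and the other entries have norm $o(\theta)$ by flatness.

*The excess.* Define $a_j=(|d_j|-|\psi_j(\xi_j)|)_+$ for $j\in B'$. For a child $k$ of $j$, we have $|\psi_k(\xi_k)|=Q_{jk}|d_j|$, where

$$Q_{jk}=m|\Sigma_{jk}|\int_0^11\{z_k+s\Sigma_{jk}d_j>0\}\,ds.$$

Set $Q_{jk}=0$ for all other pairs. By the definition of the load,

$$\sum_k|\Sigma_{jk}|Q_{jk}\le\sigma^2m\,\ell_j,\qquad\sum_kQ_{jk}^2\le\sigma^2m^2\ell_j.\tag{13}$$

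Let $C_j$ be the set of children $k$ with $\Sigma_{jk}d_jd_k>0$. In case (B), when $|\delta_j|\ge K^{2/3}$, we omit from $C_j$ those with $-K^{1/7}\le d_k<0$. They contribute $O(K^{1/2+1/7})=o(|\delta_j|)$ to $(\Sigma d)_j$. Collecting these estimates gives

$$\operatorname{sgn}(d_j)(\delta_j-\xi_j)\le y_j|d_j|+E_j,\qquad E_j=\sum_{k\in C_j}|\Sigma_{jk}|a_k+e_j,\tag{14}$$

with $e$ small. Here $y_j=y$ for regular $j$, and $y_j=y\vee\sigma^2m\ell_j$ otherwise.

For regular $j$ we have the identity $d_j=\psi_j(\delta_j-yd_j)$. Since $\psi_j$ is non-decreasing and $m$-Lipschitz, (14) gives $a_j\le mE_j$. For irregular $j$ we have $\xi_j=0$, $|d_j|\le\omega_j|\delta_j|$ and $\omega_jy_j\le1-c$. So (14) gives $a_j\le CE_j$.

As $a\le|\delta|$, we obtain $a\le Pa+e'$ with $\|e'\|_n=o(\theta)$. Here $P_{jk}=m|\Sigma_{jk}|1_{k\in C_j}$, with $C$ in place of $m$ at irregular vertices.

*The contraction.* A regular vertex has $|C_j|\le(\bar\phi+o(1))K$ in each of the following situations.

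- In case (A) we have $d\ge0$, so only positive edges occur in $C_j$.
- In case (B) with $|\delta_j|\le K^{1/3}$, the children have $|\delta_k|=o(1)$. So $d_k\ne0$ forces $z_k>-o(1)$.
- In case (B) with $|\delta_j|\ge K^{2/3}$, the condition $d_k>0$ fixes the sign of $X_{jk}$. The alternative $d_k<-K^{1/7}$ forces $x_k>K^{1/7}$, which holds for $o(K)$ neighbors.

Along a descending path, $|\delta|$ drops by a factor at least $\sqrt K/(2R)$ at each step. So the path contains at most one vertex with $K^{1/3}<|\delta_j|<K^{2/3}$. It also contains at most one irregular vertex. Thus $\sum_kP_{jk}^2\le\bar\zeta$ at all but two vertices of the path, and this sum is at most $C$ at those two.

The rows of $P^l$ have disjoint supports, so $\|P^l\|^2\le C\bar\zeta^{\,l}$. Iterating $a\le Pa+e'$ gives $\|a\|_n=o(\theta)$. Finally $|d_{B'}|\le a+Q^\top|d_{B'}|$, and (13) gives $\|Q^l\|^2\le C\bar\zeta^{\,l}$ in the same way. Hence $\|d\|_n=o(\theta)$. ∎

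### 4.4 Distribution and stability of approximate equilibria

**Lemma 11.** For typical $X$, any $x$ and $\omega$, and any integer $k\ge1$, the residual $e=F^\omega_\sigma(x)$ satisfies

$$\|x\|_n\le C(1+\|e\|_n),\qquad\|u1_{u>K^{2k+1}}\|\le C\|e\|+Ck^{-1/2}\|u1_{u>K}\|.$$

*Proof.* On the support of $u$ we have $(I-\Sigma)u\le1+e$. Testing against $u$ and using (6) bounds $u$, and hence $x$.

Choose $T\in\{K,K^3,\dots,K^{2k-1}\}$ with $\|u1_{T<u\le K^2T}\|^2\le\|u1_{u>K}\|^2/k$. For $v=u1_{u>K^2T}$, (6) gives $c\|v\|^2\le\langle v,1+e+\Sigma(u-v)\rangle$. The term $1+\Sigma(u1_{u\le T})$ is entrywise at most $C\sqrt KT$, so it contributes $o(\|v\|^2)$. The second bound follows. ∎

A sequence of weights is *admissible* if $\omega_i=1$ for all but $o(n)$ vertices and, for some fixed $\gamma>0$, $\omega_i\in\{0,1\}$ whenever $\deg i\le(1+\gamma)K$.

**Proposition 12.** The following holds for typical $X$. Let $\sigma_n\to\sigma\in(0,\sigma_0]$, let $\omega$ be admissible, and let $\|F^\omega_{\sigma_n}(x)\|_n\to0$. Then $u$ is flat and $\mu^z\to\mathscr L(Z)$ weakly. Any two such sequences with the same limit $\sigma$, possibly with different weights, satisfy $\|x-x'\|_n\to0$.

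*Proof.* We may pass to subsequences. Apply Lemma 11 with $k\to\infty$ slowly. It shows that the entries of $u$ above some level $n^{o(1)}$ have norm $o(1)$. By Lemma 4(a), so do the entries at vertices whose signed degrees are not $(1/2+o(1))K$, for a slowly decaying $o(1)$.

Thus $u=w+d+o(1)$ in $\|\cdot\|_n$, where $w=u1_{u\le L_n}$ is flat and $d=u_B$. The set $B$ consists of vertices with $u_i>L_n$ and signed degrees $(1/2+o(1))K$. In particular $\omega=1$ on $B$.

Let $(A,U,H)$ be a limit in law of $(Wd,w,Ww)$. Then $U=(1+\sigma A+\sigma H)_+$. Let $|v|\le d$, and let $A'$ be a joint limit of $Wv$. By Lemma 8 and Proposition 7(a),

$$\langle v,\Sigma w\rangle_n\to\sigma\mathbb EA'U=\sigma\mathbb EA'\varphi(A),$$

where $\varphi$ is the odd part of $a\mapsto m'\mathbb E(1+\sigma a+\sqrt{p'}g)_+$. Put $\rho'=p'^{-1/2}$. By (4), $\varphi$ is $\sigma m'\Phi(\rho')$-Lipschitz. So (11) gives (12), with $\theta=1$ and the constant $y_1=\sigma^2m'\Phi(\rho')$.

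We check that $y_1<1-\sigma/\sqrt2$. Let $f_1=\mathbb E(g+\rho'(1+\sigma A))_+^2$. Proposition 7(a) gives $\sigma m'=f_1^{-1/2}$ and $1/\sigma=\sqrt{f_1}+\phi'/\sqrt{f_1}$. Symmetry gives $\phi'\ge1/2$, and Jensen's inequality gives $f_1\ge f(\rho')$. Therefore

$$\frac{\sqrt{f_1}}\sigma\Big(1-\frac\sigma{\sqrt2}-y_1\Big)=f_1+\phi'-\sqrt{f_1/2}-\Phi(\rho')\ge\frac{f(\rho')}2+\frac14-\Phi(\rho')>0.$$

The last expression is positive because it is strictly convex in $\rho'\geq0$ and vanishes at $0$ together with its derivative.

Lemma 10(A), with $\delta=d$ and the constant $y_1\vee\frac12$, now gives $\|d\|_n\to0$. So $u$ is flat and $A=0$. The limit law follows from Proposition 7(a). For two sequences, Proposition 7(b) gives $\|u-u'\|_n\to0$, and hence $\|x-x'\|_n\to0$. ∎

Call a zero $x$ of $F^\omega_\sigma$ *$\Lambda$-stable* if

$$\|x'-x\|\le\Lambda\|F^\omega_\sigma(x')\|\qquad\text{for all }x'\in\mathbb R^n.$$

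A $\Lambda$-stable zero is the only zero.

**Proposition 13.** Fix $\gamma,\sigma_->0$ and a rule $\omega=\omega(X)$ that is admissible for typical $X$. There are $\varepsilon,\Lambda>0$ such that w.h.p., for every $\sigma\in[\sigma_-,\sigma_0]$, every $(\gamma,\varepsilon)$-good zero of $F^\omega_\sigma$ is $\Lambda$-stable.

*Proof.* Suppose not. Along a subsequence of typical matrices, there are then convergent $\sigma_n$, $(\gamma,o(1))$-good zeros $x$, and points $x'$ with $\|F^\omega_{\sigma_n}(x')\|_n=o(\theta)$, where $\theta=\|x'-x\|_n>0$. By Lemma 11, $\theta$ is bounded. Proposition 12 then gives $\theta\to0$.

Put $\bar\delta=x'-x$ and $\bar d=u'-u$, so that $\|\bar\delta-\Sigma\bar d\|_n=o(\theta)$. Choose $B=\{|\bar\delta|>L_n\theta\}$, with $L_n\to\infty$, such that $\bar\delta_{B^c}/\theta$ is flat. Let $\delta=\bar\delta_B$, $d=\bar d_B$ and $w=\bar d_{B^c}$. Since $\theta\to0$ and $Z$ has no atom, $w_i=1_{x_i>0}\bar\delta_i$ for all but $o(n)$ indices.

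For $|v|\le|\delta|$, apply Lemma 8 to the thin pair $(d/\theta,v/\theta)$ and the flat pair $(u,w/\theta)$. Every limit satisfies $U=(1+\sigma H)_+$ and $V=\sigma1_{U>0}(A+H')$. Proposition 7(c) and (11) give (12).

By Lemma 10(B), $\|d\|_n=o(\theta)$. So $A=0$, and Proposition 7(c) gives $V=0$. Thus $\|\bar d\|_n=o(\theta)$ and $\|\bar\delta\|_n=o(\theta)$, a contradiction. ∎

## 5. Proofs of Theorems 1 and 2

### 5.1 Inserting one species

Let $\sigma\in[\sigma_-,\sigma_0]$. Let $x$ be a zero of $F^\omega_\sigma$, where $\omega$ is admissible and vanishes on a set $J$. Working in the graph with $J$ deleted, let $T_0$ be the set of $\eta$-regular vertices. Let $T_{l+1}$ consist of the vertices of $T_l$ with at most $\eta K$ neighbors outside $T_l$. By Proposition 12 and (5),

$$|T_D^c|=o(n)\qquad\text{for fixed }\eta,D.\tag{15}$$

**Lemma 14.** For each $\varepsilon'>0$, there is $D$ such that the following holds for small $\eta$, typical $X$ and large $n$. Let $\omega=1_{J^c}$, and let $i\in J$ have at most $\eta K$ neighbors outside $T_D$. There are a set $N_i$, containing all but $\eta K+2$ neighbors of $i$, and a continuous piecewise affine path $\hat x(t)$, $0\le t\le K^{2/3}$, with these properties.

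(a) $\hat x(0)_+=u$, $\hat x_i=t$, and $\hat x=0$ on $J\setminus\{i\}$. Off $J$, $|\hat x_j-x_j|\le Ct/\sqrt K$. Moreover $\|\frac d{dt}\hat x_+\|\le C$.

(b) $\hat x_j-y(\hat x_j)_+=z_j+\Sigma_{ij}t$ for $j\in N_i$.

(c) $\|F_\sigma(\hat x)_{J^c}\|\le\varepsilon't$ and $F_\sigma(\hat x)_i=t-x_i-\varrho(t)$, where $\varrho(t)=\sum_{j\in N_i}\Sigma_{ij}\psi_j(\Sigma_{ij}t)$.

The constant $C$ does not depend on $\varepsilon'$.

*Proof.* Delete $J\setminus\{i\}$ and take the breadth-first tree of the ball of radius $D+1$ around $i$. Discard at most two branches, as after Lemma 4. Build a subtree $\mathcal T$ of depth $D$ by keeping in generation $l$ only the vertices of $T_{D+1-l}$. Let $N_i$ be its first generation.

Put $d_i=t$. For a child $k$ of $j$ in $\mathcal T$, put

$$d_k=\psi_k(\Sigma_{kj}d_j),\qquad\hat x_k=x_k+\Sigma_{kj}d_j+yd_k.$$

Put $d=0$ outside $\mathcal T$, and $\hat x=x$ outside $\mathcal T\cup J$. Then $\hat x_+=u+d$. Property (b), the entrywise bound in (a), and the formula for $F_\sigma(\hat x)_i$ follow.

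Let $j\ne i$ have depth less than $D$. Its children receive fields $|\Sigma_{kj}d_j|\le Ct/K=o(1)$. By regularity, $\psi_k$ has slope $m$ on this range for $(\phi+O(\eta))K$ children. It has slope $0$ for all but $O(\eta K)$ of the others. By (3),

$$\sum_k\Sigma_{jk}d_k=(y+O(\eta))d_j,\qquad\sum_k\dot d_k^2\le(\zeta+O(\eta))\dot d_j^2,$$

where the sums run over the children of $j$. So generation $l$ has $\sum\dot d_k^2\le C\bar\zeta^{\,l}$ and $\sum d_k^2\le C\bar\zeta^{\,l}t^2$, with $\bar\zeta<1$. This completes (a).

The residual is $O(\eta|d_j|)$ at internal vertices $j\ne i$, and $O(|d_j|)$ at depth $D$. A vertex $k\notin\mathcal T\cup J$ has at most one neighbor $j\in\mathcal T$, and its residual is then $-\Sigma_{kj}d_j$. Each vertex of depth less than $D$ has at most $\eta K+2$ such neighbors. Hence $\|F_\sigma(\hat x)_{J^c}\|^2\le C(\eta+\bar\zeta^{D})t^2$, which gives (c). ∎

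We shall use the following sampling bound. If $S$ is independent of row $i$ of $X$ and $|S|=o(n)$, then

$$\mathbb P[i\text{ has at least }\eta K\text{ neighbors in }S]\le\Big(\frac{e|S|}{\eta n}\Big)^{\eta K},\tag{16}$$

which is smaller than any power of $n$.

Below we condition on submatrices of $X$, and use estimates such as (15) for objects defined from these submatrices. We do so on the event that those estimates hold. That event depends only on the submatrix and contains $\Omega_n$. We never condition on $\Omega_n$ itself.

### 5.2 Continuation in $\sigma$

We treat two choices of weights together.

**(I)** $b>b_2(\sigma_0)$ and $\omega=1$.

**(II)** $b>b_1(\sigma_0)$ and $\omega_i=1_{i\notin B}\,\varpi(\deg i/K)$, where $B$ is deterministic with $|B|=o(n)$. The Lipschitz function $\varpi$ takes values in $[0,1]$, equals $1$ on $[0,1+\gamma]$, and vanishes on $[1+2\gamma,\infty)$. The constant $\gamma>0$ is such that $\sigma^2m(1+2\gamma)\le1-\gamma$ for all $\sigma\le\sigma_0$. This is possible since $\sigma^2m=y/\phi<1$.

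**Proposition 15.** In both cases there is $\Lambda$ such that w.h.p. $F^\omega_{\sigma_0}$ has a $\Lambda$-stable zero with $x_+\le K/2$.

*Proof.* Choose $\sigma_-\in(0,\sigma_0)$ with $\sigma_-\|W\|\le1/3$ w.h.p. When $\sigma\|W\|\le1/2$, every zero is $2$-stable.

In case (I), we choose $\gamma,\tau>0$ as follows. Fix a finite $b'\in(b_2(\sigma_0),b)$, and let $\phi_\tau=\mathbb P[Z>-2\tau]+\tau$. We require, for all $\sigma\in[\sigma_-,\sigma_0]$,

$$\frac{1-3\gamma}{\sigma^2m\phi_\tau}>1,\qquad b'\phi_\tau\,h\Big(\frac{1-3\gamma}{\sigma^2m\phi_\tau}\Big)\ge1+\gamma.\tag{17}$$

This is possible because, at $\gamma=\tau=0$, the left sides equal $1/y$ and $b'/b_2(\sigma)$.

In both cases take $\varepsilon$ and $\Lambda\ge2$ from Proposition 13. Then fix a large $M$, then a small $\varepsilon'$, and finally $D$ and a small $\eta$ as in Lemma 14. Constants that depend on $M$ are written $C_M$.

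*Step 1: communities with one species removed.* Let $\mathcal S=\{k\sigma_0/n:0\le k\le n\}$. Let $\omega^i$ vanish at $i$ and be computed elsewhere from the graph with $i$ deleted. For $\sigma\in\mathcal S$, choose a zero $x^i$ of $F^{\omega^i}_\sigma$ whose entries other than $x^i_i$ depend only on that graph. If there is no zero, take $x^i=0$. We claim that w.h.p., for all $i$ and all $\sigma\in\mathcal S$ with $\sigma\ge\sigma_-$:

(E1) $i$ has at most $\eta K$ neighbors outside the set $T_D$ associated with $x^i$;

(E2) in case (I), $\sigma^2m\,\ell_i(z^i+\tau)\le1-2\gamma$.

The first claim follows from (15) and (16).

For the second, start with $\lceil K\rceil$ evenly spread values in $\mathcal S\cap[\sigma_-,\sigma_0]$. Consider the sets $\{(j,\pm):j\ne i,\ z^i_j+2\tau\pm t>0\}$ for $t\in\mathbb R$. Partition the range of $t$ into finitely many intervals. By Proposition 12 and (4), each of these sets lies in one of a bounded number of sets of size at most $2n\phi_\tau$, all independent of row $i$. By Chernoff's bound and (17), the inequality $\sigma^2m\,\ell_i(z^i+2\tau)\le1-3\gamma$ fails with probability $O(n^{-1-\gamma})$. This allows a union bound over $i$ and the $\lceil K\rceil$ values.

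For any other $\sigma$, Proposition 12 shows that $z^i$ is $o(1)$-close in $\|\cdot\|_n$ to its value at the nearest of these points. By (16), $i$ has at most $\eta K$ neighbors where the two differ by more than $\tau$. This proves (E2).

*Step 2: tail estimates.* Let $v^i$ be $x^i_+$ with its $i$-th entry set to zero. Let $k^i$ be the projection of $v^i$ on the convex set

$$\mathcal K=\Big\{k\ge0:\ \sum_je^{k_j}\le Mn\Big\}.$$

Both vectors are independent of row $i$, and $\|k^i\|_n\le\|v^i\|_n\le C$ by Lemma 11. Put

$$Y_i=1+|(W(\omega^ik^i))_i|+K^{-1}\sum_{j\sim i}k^i_j.$$

W.h.p., for all $i$ and all $\sigma\in\mathcal S$:

(E3) $K^{-1/2}\sum_{j\sim i}|v^i_j-k^i_j|\le K^{-1/5}\|v^i-k^i\|$;

(E4) $Y_i\le C_M\sqrt K$.

To see (E3), normalize $v^i-k^i$ to a unit vector. Its entries of size at most $1/K$ contribute $O(K^{-1/2})$. There are at most $K^2$ other entries. Except with probability $(K^3/n)^{\sqrt K}$, fewer than $\sqrt K$ of them sit at neighbors of $i$, and these contribute at most $K^{-1/4}$. Claim (E4) follows from $\mathbb E\exp\sum_{j\sim i}k^i_j\le e^{KM}$.

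For fixed real $\lambda$, expanding the moment generating functions over row $i$ gives

$$\log\mathbb Ee^{\lambda(W(\omega^ik^i))_i}\le\tfrac12\lambda^2\|k^i\|_n^2+O(M/K),\qquad\log\mathbb Ee^{\lambda K^{-1}\sum_{j\sim i}k^i_j}\le|\lambda|\|k^i\|_n+O(M/K).$$

So for large $n$ the exponential moments of $Y_i$ are bounded independently of $M$. Let $C_1$ be the constant in (19) below, which does not depend on $M$. By Markov's inequality, with probability at least $1-C/\sqrt M-o(1)$,

(E5) $n^{-1}\sum_{\sigma\in\mathcal S}\|e^{C_1Y(\sigma)}\|_n\le\sqrt M$.

*Step 3: the induction.* On these events, we prove by induction over $\sigma\in\mathcal S$ that $F^\omega_\sigma$ has a $\Lambda$-stable zero $x$ with

$$\frac1n\sum_je^{(x_j)_+}\le e+\frac Cn\sum_{\sigma'\in\mathcal S,\ \sigma'<\sigma}\|e^{C_1Y(\sigma')}\|_n.\tag{18}$$

This is clear for $\sigma=0$. Assume it for $\sigma$. By (E5), $x_+\in\mathcal K$ if $M$ is large.

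Let $\Theta_i=(x^i_i)_++K^{-1}\sum_{j\sim i}v^i_j$. The weights $\omega$ and $\omega^i$ differ only at $i$, and by $O(1/K)$ at its neighbors. So $\|F^\omega_\sigma(x^i)\|\le C\Theta_i$. Stability gives

$$\|x-x^i\|\le C\Theta_i,\qquad\|v^i-k^i\|\le\|v^i-x_+\|\le C\Theta_i.$$

Since $x^i_i=1+(\Sigma(\omega^iv^i))_i$, (E3) yields $\Theta_i\le Y_i+CK^{-1/5}\Theta_i$. Hence

$$(x_i)_++(x^i_i)_++\|x-x^i\|\le C_1Y_i\le C_M\sqrt K.\tag{19}$$

Let $x^+$ be any zero at the next point of $\mathcal S$, and let $z^+$ be the corresponding vector $z$. By Lemma 11, $\|F^\omega_\sigma(x^+)\|\le Cn^{-1/2}$. So $\|x^+-x\|\le Cn^{-1/2}$, which together with (19) propagates (18). If $\sigma<\sigma_-$, stability of $x^+$ is automatic. Otherwise $\|z^+-z\|\le Cn^{-1/2}$, and by Proposition 13 it suffices to show that $x^+$ is $(\gamma,\varepsilon)$-good.

*Regularity.* Fix $i$. By (19), only $O(K)$ vertices have $|z^+_k-z^i_k|>\eta$. By Lemma 4(b), each vertex other than $i$ is adjacent to at most two neighbors of $i$. So all but $O(1)$ neighbors of $i$ are adjacent to at most $\eta K$ of those vertices. Any such neighbor that lies in $T_0$ is $C\eta$-regular for $x^+$. With (E1), this gives the first condition of goodness when $\eta$ is small.

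*Load.* In case (II), $\omega_i\ell_i\le1+2\gamma$ by construction. In case (I), if $x^i_i\le0$, then $x=x^i$ and (E2) suffices.

Suppose $x^i_i>0$, and apply Lemma 14 to $x^i$ with $J=\{i\}$. As in (13), (E2) gives $\varrho(t)\le(1-2\gamma)t$. So the equation $t=x^i_i+\varrho(t)$ has a solution $t\le C_M\sqrt K$. For this $t$, stability gives

$$\|x-\hat x(t)\|\le C_M\varepsilon'\sqrt K.$$

By Lemma 14(b), all but $(C_M\varepsilon'^2/\tau^2+2\eta)K$ neighbors $j$ of $i$ satisfy $z^+_j\le z^i_j+\Sigma_{ij}t+\tau$. The load is invariant under the shift $z_j\mapsto z_j+\Sigma_{ij}t$. So (E2) gives the second condition of goodness when $\varepsilon'$ and $\eta$ are small.

This completes the induction. At $\sigma_0$, (19) gives $x_+\le K/2$. Since $M$ is arbitrary, the proposition follows. ∎

**Corollary 16.** Let $B$ be deterministic, with $|B|\le n^{1-c_0}$ for some $c_0>0$. There is $c>0$ such that w.h.p. all zeros of all the maps $F^{1_{J^c}}_{\sigma_0}$, $J\subset B$, lie within distance $n^{1/2-c}$ of each other.

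*Proof.* Let $\omega$ and $x$ be given by case (II), and let $E=\{\omega<1\}$. By Lemma 4(a), $|E|\le n^{1-c'}$. Let $x'$ be one of the zeros in question, and put $u'=1_{J^c}x'_+$.

Since $\omega\le1_{J^c}$, we have $\|F^\omega_{\sigma_0}(x')\|\le C\|u'_E\|$. Since $x_+\le K/2$, we have $\|u'1_{u'>K}\|\le2\|x'-x\|$. Stability and Lemma 11 give

$$\|x'-x\|\le C\|u'_E\|\le CK^{2k+1}\sqrt{|E|}+Ck^{-1/2}\|x'-x\|.$$

Take $k$ to be a large constant. ∎

### 5.3 Proofs of Theorem 1, part 1, and of Theorem 2

If $b>b_2(\sigma_0)$, Proposition 15(I) shows that there is exactly one saturated equilibrium. By Lemma 6, it maximizes $\mathcal H$, is Lyapunov stable, and attracts every solution.

The two limits in Theorem 2 follow from Proposition 12 with $\omega=1$, because $u=mz_+$ is flat and $Z$ has no atom. The diameter bound is Corollary 16 with $B=\emptyset$. ∎

### 5.4 Proof of Theorem 1, part 2

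Now $\sigma=\sigma_0$ and $\kappa=1-b/b_2>0$. Fix a set $B$ of $\lfloor n^{1-\kappa/2}\rfloor$ vertices. For $J\subset B$, let $u^J$ maximize $\mathcal H$ subject to $u_J=0$, chosen as a function of $X_{J^c}$. Put $x^J=1+\Sigma u^J$ and $z^J=x^J-yx^J_+$.

*Candidates.* Choose small $\tau,\gamma>0$, and then $\beta>0$ much smaller than $\gamma\tau$. Let

$$S=\{j\notin B:z^B_j>2\tau\},\qquad a=\frac{1+3\gamma}{\sigma^2m}.$$

Call $i\in B$ a *candidate* if it has exactly $\lfloor(1-\beta)aK/2\rfloor$ positive edges and $\lfloor(1+\beta)aK/2\rfloor$ negative edges to $S$, and if

$$-C_2\beta\sqrt K\le x^B_i\le-C_2^{-1}\beta\sqrt K.\tag{20}$$

Given $X_{B^c}$, these events are independent over $i\in B$.

By Proposition 12, $|S|/n\to\phi_1=\mathbb P[Z>2\tau]$. So the condition on the edge counts has probability

$$\exp\Big(-\frac{K\phi_1}2\Big[h\Big(\frac{(1-\beta)a}{\phi_1}\Big)+h\Big(\frac{(1+\beta)a}{\phi_1}\Big)\Big]+o(K)\Big).$$

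As $\tau,\gamma,\beta\to0$, the coefficient of $-K$ tends to $\phi\,h(1/y)=1/b_2$.

Given these counts, $(Xu^B)_i$ has variance $O(K)$ and mean $-\beta aK\bar u+O(1)$. Here $\bar u$ is the average of $u^B$ over $S$, which is bounded above and below. So (20) has conditional probability tending to one, for a constant $C_2$ independent of the small parameters. Each $i\in B$ is therefore a candidate with probability at least $n^{-1+3\kappa/4}$. W.h.p. there are at least $n^{\kappa/5}$ candidates.

*Successful sets.* For $J\subset B$, let

$$E_J=B\cup\{j\notin B:|x^J_j-x^B_j|>1/K\}.$$

By Corollary 16, there is $c\in(0,\kappa/5)$ such that w.h.p. $|E_J|\le n^{1-2c}$ for all $J$. Take $\varepsilon'$ much smaller than $\gamma$, and take $D$ and a small $\eta$ from Lemma 14.

Call a set $J$ of $\lceil n^c\rceil$ candidates *successful* if each $i\in J$ has no neighbor in $E_J$, and has at most $\eta K$ neighbors outside the set $T_D$ associated with $x^J$.

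Both $E_J$ and $T_D$ depend only on $X_{J^c}$. Condition on $X_{J^c}$ and on the set of candidates. Under the count condition alone, the neighbors of $i\in J$ in $S$ form a uniform subset, and the other entries of row $i$ keep their law. The further conditioning on (20) at most doubles probabilities. So $i$ meets $E_J$ with probability $O(Kn^{-2c})$. As in (16), the other requirement fails with superpolynomially small probability.

Thus each $J$ is successful with probability $1-o(1)$. By Markov's inequality, w.h.p. at least half of them are. This gives more than $\exp(n^c)$ successful sets.

*Each successful set gives a stable equilibrium.* For $i\in J$ we have $x^J_i=x^B_i+o(1)$. So $\partial_i\mathcal H(u^J)=x^J_i<0$. Near $u^J$, therefore, $\mathcal H(u)\le\mathcal H(u_{J^c})\le\mathcal H(u^J)$. By Lemma 6, $u^J$ is a Lyapunov stable saturated equilibrium.

*These equilibria are distinct.* Let $J$ be successful and $i\in J$. Apply Lemma 14, with $t\le t_0=\tau\sqrt K$. Every neighbor $j\in S$ of $i$ has $z^J_j>\tau$, so $\psi_j(\Sigma_{ij}t)=m\Sigma_{ij}t$. All terms of $\varrho(t)$ are non-negative, and hence $\varrho(t)\ge(1+2\gamma)t$. Consequently

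$$\frac d{dt}\mathcal H(\hat x_+)=-\Big\langle F_\sigma(\hat x),\frac d{dt}\hat x_+\Big\rangle\ge x^J_i+\varrho(t)-t-C\varepsilon't\ge x^J_i+\gamma t.$$

By (20) and the choice of $\beta$, integration gives $\mathcal H(\hat x(t_0)_+)>\mathcal H(u^J)$.

Suppose that $u^J=u^{J'}$ for distinct successful sets $J,J'$, and take $i\in J\setminus J'$. For $j\in J'\setminus J$ we have $x^J_j=x^{J'}_j\le-c'\sqrt K$, while $|\hat x_j(t_0)-x^J_j|\le C$. So $\hat x(t_0)_+$ vanishes on all of $J'$. This contradicts the maximality of $u^{J'}$. Theorem 1 is proven. ∎

## Appendix A. Proofs of Lemmas 4 and 9

*Proof of Lemma 4.* The degree bounds follow from the Chernoff and Markov inequalities. By [LR15, Theorem 5.2], an Erdős–Rényi adjacency matrix of mean degree $d\ge c\log n$ is w.h.p. within $C\sqrt d$ of its mean in operator norm. This applies to $X^\pm$ and completes (a).

For (b), the expected number of subgraphs of bounded size with more edges than vertices is $K^{O(1)}/n\to0$.

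For (c), let $|U|=k$. The count is binomial with mean at most $K^2k^2/n$. It exceeds $\varepsilon Kk$ with probability at most $(eKk/(\varepsilon n))^{\varepsilon Kk}$. After multiplication by $(en/k)^k$, this is at most $(C_\varepsilon Ke^{-\varepsilon K})^k$, whose sum over $k\ge1$ tends to zero.

For (d), it suffices to take $k,k'$ to be integers. We have $\mathbb P[N\ge t]\le(eKkk'/(nt))^t$, and there are at most $(en/k')^{2k'}$ pairs of sets. Each pair $(k,k')$ thus contributes at most $(en/k')^{-3k'}\le n^{-3}$. ∎

*Proof of Lemma 9.* After rescaling, assume $\|\lambda\|_n\le1$.

(a) Fix $R'\ge1$. The vertices $j$ that have a neighbor $i$ with $\lambda_i>R'\sqrt K\lambda_j$ contribute at most $Cn/R'^2$ to $\|\lambda\|^2$. Any other vertex of $B_2$ with $\lambda_j=l$ has two neighbors in

$$U_l=\{i:\ l\sqrt K/R\le\lambda_i\le lR'\sqrt K\}.$$

Since $|U_l|=o(n/K)$, Lemma 4(c) bounds the contribution of these vertices by $o(K)|U_l|\,l^2=o(\|\lambda_{U_l}\|^2)$. Each vertex lies in at most $\log_2(2RR')$ of the sets $U_l$. Sum over $l$, and let $R'\to\infty$.

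(b) We follow the division into light and heavy pairs of Kahn and Szemerédi [FKS89].

First consider the edges with $\lambda_i\lambda_j\le R\sqrt K$. By bilinearity, we may assume $|v|=|v'|=\lambda$. For fixed such vectors, the sum has independent centered terms bounded by $2R$, and total variance $O(n)$. By Bernstein's inequality and (U), it is $o(n)$.

Next consider two non-empty levels $l\ge l'$ with

$$a=\frac l{l'\sqrt K}<\frac1R,\qquad t=\frac{ll'}{\sqrt K}>R.$$

Let $\mu n$ be the sum of $\lambda_i^2$ over both levels, and let $N$ be the number of edges between them. These edges contribute at most $2Nt$. Write $Nt=\vartheta\mu n$. Lemma 4(d), with $k=\mu n/l^2$ and $k'=\mu n/l'^2$, reads

$$\vartheta\log\frac{\vartheta t}{e\mu}\le5a\log\frac{et}{a\mu}.$$

If $\vartheta\ge e^2t^{-1/2}$, the logarithm on the left is at least $\frac12\log(et/\mu)$. In that case $\vartheta\le10a(1+\log(1/a))$. So in all cases $\vartheta\le C(a^{1/2}+t^{-1/2})$.

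When one level is fixed and the other varies, $a$ and $t$ run through geometric progressions. Summing over pairs of levels therefore gives at most $CR^{-1/2}n$. ∎
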